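# An Approximate Max-Lifetime Min-Cut Theorem and a Square-Root Law for Mobile Sinks: The Case of Symmetric Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moving the sinks of a wireless sensor network prolongs its lifetime. We determine what limits this lifetime and how large the gain can be, for networks with symmetric links and comparable transmission and reception energies. First, we prove an approximate max-lifetime min-cut theorem for $m$ mobile sinks. When a node hosting a sink pays for what it receives, the optimal lifetime equals an explicit multiway cut value up to an absolute constant, in every unit disk network and for all batteries, data rates and $m$. When the host pays nothing, the lifetime lies, up to constants, between the cut values for $m$ and $7m$. Second, in every connected unit disk network of identical nodes, the normalized lifetime with $m$ mobile sinks is at most a constant times the square root of the normalized lifetime with $8m$ static sinks. Grids attain this order. The first theorem's proof also yields a randomized constant-factor approximation for $k$-way normalized cut in planar graphs, with exactly $k$ parts.

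**Index Terms**—Lifetime, max-flow min-cut theorems, normalized cut, sink mobility, wireless sensor networks (WSNs).

## I. INTRODUCTION

The nodes around a sink relay the data of a whole wireless sensor network (WSN), so they tend to fail first. Relocating the sinks from time to time spreads this burden. Luo and Hubaux [1] formulated the joint choice of sink positions and routes, derived its dual, and asked whether it is better to move or not to move. Their experiments show that the benefit depends strongly on the topology: it fades on a line, approaches a factor of two on a ring, and keeps growing on a grid.

Two basic questions remain. The first is *what limits the lifetime once the sinks move*. For a fixed layout of sinks, the answer is a minimum cut. For mobile sinks, the dual in [1] ranges over all node weightings and contains an NP-hard median problem, so it does not point to any bottleneck. The second question is *how much mobility can gain* in an arbitrary deployment, where the density may vary without bound and the links may form a maze.

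We answer both questions up to constant factors in the lifetime and, where stated, in the number of sinks. Let $\phi(A)$ be the energy available on the boundary of a node set $A$, divided by the data rate of $A$. The set can do without a sink for a total time of at most $\phi(A)$. Among $k>m$ disjoint sets, at least $k-m$ lack a sink at every moment. This suggests the lifetime bound

$$\frac{\phi(A_1)+\dots+\phi(A_k)}{k-m}.$$

Our contributions, all for symmetric links, are as follows.

- We prove that the best bound of this form is tight up to a constant in unit disk networks, and up to $O(\log n)$ in $n$-node networks of bounded degree. The number of sinks is exactly $m$ if hosts pay for reception, and changes by a constant factor otherwise.
- We convert any mobile schedule in a geometric network into a static layout. For unit disk networks of identical nodes this gives the square-root law, and it shows that no such network gains asymptotically more than the grid over $8m$ static sinks.
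- We give a randomized constant-factor approximation for $k$-way normalized cut on graphs excluding a fixed minor, with $k$ part of the input.

Section II reviews earlier work, and Sections III and IV set up the problem. Section V proves the min-cut theorem, Section VI bounds the gain, and Section VII treats normalized cut. Section VIII examines tightness on specific topologies, and Section IX concludes.

## II. RELATED WORK

### A. Mobile and Static Sinks

Optimization models for sink mobility appear in [2], [3], and a continuum analysis of the disk in [4]. Shi and Hou [5] give an approximation scheme for one freely moving sink. Mobile sinks and mobile relays are compared in dense uniform networks in [6]. Static placement is studied in [7] and, as a source location problem, in [8].

The closest work is [1], which treats several sinks through a median oracle and gives a qualitative comparison with static sinks. We use its duality theorem. We know of no earlier cut characterization for several mobile sinks, and of no tight bound on the gain over all deployments.

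### B. Flows, Cuts and Partitions

One mobile sink behaves like a product multicommodity flow. The case $m=1$ of our first theorem is thus essentially the theorem of Leighton and Rao [9], with its versions for planar graphs [10], node capacities [11], and string graphs [12], [13].

For many sets, flows have been used to bound higher Laplacian eigenvalues [14]. The higher-order Cheeger inequalities [15] and the sparsest $k$-partition algorithms [16] lose either a fraction of the $k$ sets or a power of $k$. Our theorem concerns a sum of sparsities and has neither loss.

Normalized cut was introduced in [17], where it is shown to be NP-hard on grids. Algorithms for trees [18] and tree embeddings [19] lead to a logarithmic approximation. We are not aware of an earlier constant ratio for planar graphs and arbitrary $k$.

Our proofs borrow the radii of Mettu and Plaxton [20], the two-solution rounding of Jain and Vazirani [21], the distinction between concentrated and spread mass in [9], and padded partitions [10], [22], [23].

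## III. SYSTEM MODEL

A WSN is a connected undirected graph on a set $V$ of $n$ nodes. We assume the following.

- A) Node $v$ has energy $E_v>0$ and generates data at rate $\lambda_v>0$. We write $E(A)$ and $\lambda(A)$ for sums over $A$.
- B) Sending a unit of data over a link costs one unit of energy at each end.
- C) Sinks are located at nodes, called their *hosts*, and travel in negligible time.
- D) All data are routed at once to some sink.

A network is *geometric* if its nodes lie in $\mathbb R^q$, all pairs within distance $1$ are linked, and no link is longer than a constant $\rho\ge1$. A *unit disk network* has $q=2$ and $\rho=1$.

Two parameters enter our bounds. The first is the least $\kappa\ge1$ such that the neighbors of every node can be partitioned into $\kappa$ cliques.

For the second, call a pseudometric *$\beta$-decomposable*, with $\beta\ge1$, if for every $\Delta>0$ there is a random partition into parts of diameter at most $\Delta$ that splits each closed ball $B(u,\sigma)$ with probability at most $\beta\sigma/\Delta$. Every $n$-point metric has $\beta=O(\log n)$ [22]. Shortest-path metrics of graphs excluding a fixed minor have $\beta=O(1)$, and the partitions can be sampled in polynomial time [10], [23].

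Given node weights $w$, let $d_w$ be the shortest-path metric in which link $uv$ has length $w_u+w_v$. The parameter $\beta$ of a network is a value valid for every $d_w$.

*Proposition 1:* Unit disk networks have $\kappa\le6$ and $\beta=O(1)$.

*Proof:* See Appendix A. ■

*Remarks:* If the transmission and reception energies vary within a constant factor, all lifetimes change by at most that factor. One-way links, which [1] permits, are not covered. The letters $c$ and $C$ denote positive constants that depend at most on $q$ and $\rho$.

## IV. PROBLEM FORMULATION

### A. Network Lifetime

A *schedule* is a finite sequence of epochs. Each epoch has a duration, a layout of at most $m$ sinks, and one simple path from every node to the layout, ending at the first sink it meets. Split flows are obtained by subdividing epochs. The *lifetime* is the largest total duration for which no node exceeds its energy.

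In [1] a host spends no energy, which is called the *substitution effect*. We distinguish three optimal lifetimes:

- $T(m)$ for mobile sinks with substitution, as in [1];
- $T^\circ(m)$ for mobile sinks whose hosts pay for reception;
- $T_{\rm st}(m)$ for static sinks with substitution.

All three are infinite when $m\ge n$.

*Proposition 2:* We have $T^\circ(m)\le T(m)\le 2T^\circ((\kappa+1)m)$. If all batteries are equal and all degrees are at most $b$, then $T(m)\le(b+1)T^\circ(m)$.

*Proof:* The first inequality is immediate. For the second, consider a sink at $s$ in some epoch. Leave it there to collect only the data of $s$, and add one sink for each of the $\kappa$ cliques around $s$ that sends it traffic.

Suppose member $u$ of such a clique sent $s$ a rate $f_u$, and let $f=\sum_u f_u$. Make $u$ the host for a fraction $f_u/f$ of the epoch, and redirect the last hops from the clique to the host. The added reception at $u$ averages at most $f_u$, which $u$ already spent on transmission. Hence no node's consumption more than doubles.

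For the last claim, a host receives at most what its $b$ neighbors transmit. ■

*Remarks:* In a unit disk network, the nodes heard from any point of the plane form six cliques. The bound $T(m)\le2T^\circ(7m)$ therefore holds even if the mobile sinks may stop anywhere in the plane.

### B. Cuts

For nonempty $A\subseteq V$, let ${\rm cap}(A)$ be the least energy of a node set that covers all links between $A$ and $V\setminus A$. Put $\phi(A)={\rm cap}(A)/\lambda(A)$ and

$$\Phi(m)=\min_{k>m}\ \min_{A_1,\dots,A_k\ \text{disjoint}}\ \frac{\phi(A_1)+\dots+\phi(A_k)}{k-m},\tag{1}$$

with $\Phi(m)=\infty$ for $m\ge n$. Let $\partial A$ be the set of nodes of $A$ that have a neighbor outside $A$.

*Proposition 3:* If $E(\partial A)\ge\tau\lambda(A)$ for every $A\subseteq V\setminus S$, then static sinks at $S$ achieve lifetime $\tau/2$.

*Proof:* Give each $v\notin S$ supply $\tau\lambda_v$ and node capacity $E_v$. For $Z\subseteq V\setminus S$, let $A$ consist of the nodes all of whose paths to $S$ meet $Z$. Then $\partial A\subseteq Z$, so $E(Z)\ge\tau\lambda(A)$. By the max-flow min-cut theorem all supplies can be routed. A unit of flow costs each node at most two units of energy. ■

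## V. THE MAX-LIFETIME MIN-CUT THEOREM

*Theorem 1:* [MAX-LIFETIME MIN-CUT THEOREM] For every network of Section III and every $1\le m<n$,

$$\frac{\Phi(m)}{C\kappa\beta}\le T^\circ(m)\le\Phi(m),$$

where $C$ is an absolute constant.

Propositions 1 and 2 give the following consequence.

*Corollary 1:* In every unit disk network, for arbitrary batteries and rates,

$$c\,\Phi(m)\le T^\circ(m)\le\Phi(m),\qquad c\,\Phi(m)\le T(m)\le2\Phi(7m).$$

*Remarks:* The quotient in (1) is at least the $(m+1)$th smallest of the values $\phi(A_i)$. So if a unit disk network has no $m+1$ disjoint sets with $\phi<\tau$, then $m$ mobile sinks achieve lifetime $c\tau$. To last for time $\tau$, static sinks must meet *every* set with $E(\partial A)<\tau\lambda(A)$. Mobility therefore helps when bottlenecks are hard to hit although few of them are disjoint.

### A. From Layouts to Disjoint Sets

For a pseudometric $d$, write ${\rm cost}(S)=\sum_x\lambda_xd(x,S)$. For a family $\mathcal A$ of disjoint nonempty sets, define

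$$Y(u,\sigma)=\begin{cases}1/\lambda(A)&\text{if }u\in A\in\mathcal A\text{ and }B(u,\sigma)\not\subseteq A,\\0&\text{otherwise.}\end{cases}$$

*Proposition 4:* For every $\beta$-decomposable pseudometric there are a nonempty set $S\subseteq V$ and a random family $\mathcal A$ of disjoint nonempty sets such that:

- a) $|\mathcal A|=|S|+X$, where, conditionally on some auxiliary randomness, $X$ is a sum of independent $\{0,1\}$ variables with total mean at least ${\rm cost}(S)/448$;
- b) $\mathbb E\,Y(u,\sigma)\le33\beta\sigma$ for all $u$ and $\sigma\ge 0$.

*Proof:* See Appendix B. ■

It is essential that $|S|$ has coefficient one. Since (1) subtracts $m$, losing even one set could destroy the bound.

### B. Proof of Theorem 1

*Upper bound.* While $A_i$ contains no sink, any cover of its outgoing links spends energy at rate at least $\lambda(A_i)$. This can last for a total time of at most $\phi(A_i)$. At least $k-m$ of the sets contain no sink at each moment, so $(k-m)T^\circ(m)\le\sum_i\phi(A_i)$.

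*Lower bound.* Linear programming duality gives, as in [1, Theorem 1],

$$T^\circ(m)=\inf_{w>0}\frac{W}{K(m)},\qquad W=\sum_vE_vw_v,\quad K(j)=\min_{|S|=j}{\rm cost}(S),$$

with costs measured in $d_w$. Fix $w>0$. We show in three steps that $\Phi(m)\le C\kappa\beta W/K(m)$.

*Step 1: A price for sinks.* Let $\hat K$ be the lower convex envelope of $K$. We recall from [21] why $K(m)\le2\hat K(m)$.

Take layouts $S_1,S_2$ of sizes $m_1<m<m_2$, and write $m=am_1+bm_2$ with $a+b=1$. Choose $S_2'\subseteq S_2$ of size $m_1$ containing a nearest point of $S_2$ to each point of $S_1$. Open $S_1$ with probability $a$, and $S_2'$ otherwise. Independently open $m-m_1$ uniformly chosen points of $S_2\setminus S_2'$.

Consider a node at distances $d_1,d_2$ from $S_1,S_2$. If its nearest point in $S_2$ belongs to $S_2'$, its expected distance is at most $ad_1+bd_2$. Otherwise its expected distance is at most

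$$bd_2+a^2d_1+ab(2d_1+d_2)\le2(ad_1+bd_2).$$

This proves the claim.

Let $-\gamma<0$ be the slope of a supporting line of $\hat K$ at $m$. Rescale $w$ so that $\gamma=448$, which leaves $W/K(m)$ unchanged. Every nonempty $S$ then satisfies ${\rm cost}(S)\ge K(m)/2-448(|S|-m)$. Proposition 4 gives a random family with

$$\mathbb E\,|\mathcal A|-m\ge K(m)/896.\tag{2}$$

*Step 2: Covering the boundaries.* Order the nodes by weight, breaking ties arbitrarily. Partition the lighter neighbors of each node $v$ into at most $\kappa$ cliques. Let $L(v)$ consist of $v$ and the lightest member of each clique. For $A\in\mathcal A$, put

$$Z_A=\{v:\ \text{some }u\in L(v)\cap A\text{ has }B(u,2w_v)\not\subseteq A\}.$$

We check that $Z_A$ covers every link leaving $A$. Let $v$ be its heavier end and $u$ its lighter end. If $v\in A$, then $v\in Z_A$. Otherwise $u\in A$, and we let $u^*$ be the lightest member of the clique containing $u$.

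- If $u^*\in A$, then $v\in Z_A$, because $d_w(u^*,v)\le2w_v$.
- If $u^*\notin A$, then $u\in Z_A$, because $d_w(u,u^*)\le2w_u$.

Consequently,

$$\mathbb E\sum_{A\in\mathcal A}\phi(A)\le\sum_vE_v\sum_{u\in L(v)}\mathbb E\,Y(u,2w_v)\le66(\kappa+1)\beta W.\tag{3}$$

*Step 3: Choosing an outcome.* Put $R=C\kappa\beta W/K(m)$ with $C$ large. By (2) and (3), the quantity $\sum_A\phi(A)-R(|\mathcal A|-m)$ has negative expectation. An outcome for which it is negative has $|\mathcal A|>m$ and shows that $\Phi(m)<R$. ■

## VI. HOW MUCH CAN BE GAINED BY MOVING

Let $T_0=\min_vE_v/\lambda_v$ and $T_1=\max_vE_v/\lambda_v$. Thus $T_0$ is the lifetime when every node transmits its own data and nothing else.

*Theorem 2:* [MOBILITY GAIN THEOREM] Consider a geometric network of Euclidean diameter $D$ in dimension $q\ge2$. Put

$$T=\min\{T^\circ(m),T_0\},\qquad h=\min\{1+D,\ T_1/T\}.$$

For every $0<\epsilon\le1$,

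$$T_{\rm st}\big(\lfloor(1+\epsilon)m\rfloor\big)\ge c\,\epsilon^{q+1}\,\frac{T}{h^{q-1}}.$$

*Proof:* We place static sinks one at a time where many routes of the mobile schedule pass. A potential bounded by $m$ will grow by almost one with each sink.

*Step 1: Clusters and routes.* Fix a schedule of length $T$ without substitution. A *cluster* $\Gamma$ is the set of nodes served by one sink $s_\Gamma$ in one epoch; clusters of different epochs are regarded as distinct. Let $p_\Gamma$ be the duration of the epoch divided by $T$. Then

$$\sum_{\Gamma\ni y}p_\Gamma=1\ \text{ for each }y,\qquad\sum_\Gamma p_\Gamma\le m.$$

Give the route of $y\in\Gamma$ the *weight* $p_\Gamma\lambda_y$. For each node $v$,

$$\text{the routes visiting }v\text{ have total weight at most }2E_v/T.\tag{4}$$

Indeed, routes with at least one link consume energy at $v$, and the one-node routes at $v$ weigh at most $\lambda_v\le E_v/T$.

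Define $z_y$ by $1/z_y=\sum_{\Gamma\ni y}p_\Gamma/\lambda(\Gamma)$. Then

$$\sum_y\lambda_y/z_y=\sum_\Gamma p_\Gamma\le m.\tag{5}$$

Partition space into cubic cells of diameter one, so that the nodes in a cell form a clique. For a large constant $C$, set

$$\eta=\frac{\epsilon}{1+\epsilon},\quad\delta=\frac{\eta}{26},\quad h'=\frac{2\rho h}{\delta},\quad g=\frac{C(h')^{q-1}}{\eta},\quad\tau=\frac{\delta T}{4g}.$$

*Step 2: The procedure.* Start with $S=\emptyset$. As long as some set $A$ satisfies

$$A\cap S=\emptyset,\qquad E(\partial A)<\tau\lambda(A),\tag{6}$$

we perform a round. Round $i$ chooses a cell $Q_i$, adds a node $s_i\in Q_i$ to $S$, and reserves a set $\mathcal R_i$ of routes visiting $Q_i$. The sets $\mathcal R_i$ will be disjoint. If $b_i(\Gamma)$ is the fraction of $\lambda(\Gamma)$ carried by $\mathcal R_i$, we will ensure that

$$H_i=\sum_\Gamma p_\Gamma b_i(\Gamma)\ge1/g.$$

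Then $\pi_i(\Gamma)=p_\Gamma b_i(\Gamma)/H_i$ is a probability distribution on clusters. Summing over completed rounds, define

$$a(y)=\sum_i\sum_{\Gamma\ni y}\pi_i(\Gamma),\qquad\Psi=\sum_y\frac{\lambda_y}{z_y}\min\{a(y),1\}.$$

We show that each round can increase $\Psi$ by at least $1-\eta$. By (5) there are then at most $m/(1-\eta)=(1+\epsilon)m$ rounds. At termination Proposition 3 gives lifetime $\tau/2$, as required.

*Step 3: Earlier rounds have barely served $A$.* Fix $A$ as in (6). We construct a flow in which each $y$ sends $\lambda_ya(y)$ to $S$.

Use each route of $\Gamma$ forward, at $\sum_ib_i(\Gamma)/H_i\le g$ times its weight. From $s_\Gamma$, use each route of $\Gamma$ in $\mathcal R_i$ backward, at $1/H_i\le g$ times its weight, until it reaches $Q_i$. Then hop to $s_i$. Flow is conserved at $s_\Gamma$.

All flow originating in $A$ visits $\partial A$, so (4) and (6) give

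$$\sum_{y\in A}\lambda_ya(y)\le4gE(\partial A)/T\le\delta\lambda(A).\tag{7}$$

Call a route *clean* if it lies in $A\setminus\partial A$. A route that starts or ends in $A$ and is not clean visits $\partial A$. By (4), all such routes weigh at most $\delta\lambda(A)$. No clean route has been reserved, since a node of $A\cap Q_i$ is adjacent to $s_i\notin A$.

Call a route *long* if its ends are more than $h'$ apart. The clean long routes also weigh at most $\delta\lambda(A)$. If $h=1+D$, there are none. Otherwise each has more than $2h/\delta$ nodes, while the sum of (4) over $A$ is at most $2E(A)/T\le2h\lambda(A)$.

*Step 4: Many clusters offer almost a unit of potential.* Put $f_y=\max\{1-a(y),0\}$. Let $\mathcal C$ be the set of clusters with $s_\Gamma\in A$, and define

$$F(\Gamma)=\sum_{y\in\Gamma\cap A}\lambda_yf_y,\qquad N(\Gamma)=\sum_{y\in\Gamma\cap A}\frac{\lambda_yf_y}{z_y}.$$

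Step 3 implies

$$\sum_{\Gamma\in\mathcal C}p_\Gamma\lambda(\Gamma)\ge(1-\delta)\lambda(A),\qquad\sum_{\Gamma\in\mathcal C}p_\Gamma\big(\lambda(\Gamma)-F(\Gamma)\big)\le2\delta\lambda(A).\tag{8}$$

In the second bound, sources outside $A$ contribute at most $\delta\lambda(A)$, and (7) accounts for the rest.

If $N(\Gamma)<1-\eta$, the Cauchy–Schwarz inequality gives

$$\lambda(\Gamma)-2\big(\lambda(\Gamma)-F(\Gamma)\big)\le\frac{F(\Gamma)^2}{\lambda(\Gamma)}\le\frac{1-\eta}{\lambda(\Gamma)}\sum_{y\in\Gamma\cap A}\lambda_yz_y.$$

Multiply by $p_\Gamma$ and sum over these clusters in $\mathcal C$. By the definition of $z_y$, the right side sums to at most $(1-\eta)\lambda(A)$. By (8), their routes weigh at most $(1-\eta+4\delta)\lambda(A)$.

Call $\Gamma\in\mathcal C$ *good* if $N(\Gamma)\ge1-\eta$ and at least three quarters of its traffic uses clean routes that are not long. By Step 3, the clusters failing the second condition weigh at most $8\delta\lambda(A)$. Hence

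$$\sum_{\Gamma\ \rm good}p_\Gamma\lambda(\Gamma)\ge(\eta-13\delta)\lambda(A)=\frac{\eta}{2}\lambda(A).\tag{9}$$

*Step 5: Finding the cell.* In a good cluster, consider the clean routes that are not long. Let $R_\Gamma\le h'$ be a weighted median of the distances between their ends. Call such a route *near* if this distance is at most $R_\Gamma$, and *far* if it is at least $R_\Gamma$. Each kind carries at least a third of $\lambda(\Gamma)$.

Near routes start in $A$. Averaging (9) over $A$ yields a node $x$ whose route is near in good clusters with $\sum p_\Gamma\ge\eta/6$. Give each cell $Q$ within distance $2h'$ of $x$ the score

$$\frac1{1+{\rm dist}(x,Q)}.$$

The scores sum to $O((h')^{q-1})$, because $q\ge2$.

In each of the clusters just found, $s_\Gamma$ is within $R_\Gamma$ of $x$. Since links have length at most $\rho$, a far route visits at least $c(1+R_\Gamma)$ cells within distance $R_\Gamma$ of $s_\Gamma$. Each has score at least $1/(1+2R_\Gamma)$. Every far route of these clusters therefore collects a score bounded below by a positive constant.

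Averaging over cells in proportion to their scores, we find a cell $Q$ with

$$\sum_{\Gamma\ \rm good}p_\Gamma\cdot\big(\text{fraction of }\lambda(\Gamma)\text{ on clean routes visiting }Q\big)\ge\frac{c\eta}{(h')^{q-1}}\ge\frac1g.$$

Choose this cell for the new round, and reserve these routes.

The new distribution $\pi$ is supported on good clusters. It raises $a(y)$ by $t_y=\sum_{\Gamma\ni y}\pi(\Gamma)\le1$, and so raises $\min\{a(y),1\}$ by $\min\{t_y,f_y\}\ge t_yf_y$. Therefore $\Psi$ grows by at least $\sum_\Gamma\pi(\Gamma)N(\Gamma)\ge1-\eta$. ■

*Corollary 2:* [SQUARE-ROOT LAW] In every connected unit disk network with $E_v=\lambda_v=1$, and for $8m<n$,

$$T(m)\le C\sqrt{T_{\rm st}(8m)},\qquad\frac{T(m)}{T_{\rm st}(8m)}\le C\sqrt{\frac nm}.$$

With arbitrary batteries and rates, $\min\{T(m),T_0\}\le C(1+D)\,T_{\rm st}(8m)$.

*Proof:* We have $T(m)\le2T^\circ(7m)$. Apply Theorem 2 to $7m$ sinks with $\epsilon=1/7$. The bound $h\le1+D$ gives the last claim.

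For identical nodes, $h\le1/T$ gives $T_{\rm st}(8m)\ge c\min\{T(m),1\}^2$. At least $n-m$ nodes transmit at all times, so $T(m)\le n/(n-m)\le8/7$. This proves the first claim.

Deleting $k$ suitable nodes from a spanning tree leaves components of at most $n/k$ nodes. Hence $T_{\rm st}(k)\ge k/(2n)$, and the second claim follows from the first. ■

*Remarks:* In terms of load, if mobile sinks can keep the average load of every node below $\ell\ge1$ times its own data rate, then eight times as many static sinks can keep it below $O(\ell^2)$ times that rate. No assumption on the density or shape of the deployment is needed.

## VII. AN ALGORITHM FOR NORMALIZED CUT

Proposition 4 also applies to the following problem [17].

INSTANCE: A connected graph with nonnegative edge capacities, positive node masses $\lambda$, and an integer $k\le n$.

QUESTION: Which partition into $k$ nonempty sets minimizes $\sum_i{\rm cut}(A_i)/\lambda(A_i)$, where ${\rm cut}(A)$ is the capacity of the edges leaving $A$?

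*Theorem 3:* On graphs excluding a fixed minor, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a partition into exactly $k$ sets whose value is within a constant factor of the optimum. The constant depends only on the minor.

*Proof:* Choose nonnegative edge lengths, with shortest-path distance $d$, and numbers $\alpha_x$. Minimize the sum of capacity times length subject to

$$\sum_x\alpha_x\ge k,\qquad\sum_x\big(\alpha_x-\lambda_xd(x,s)\big)^+\le1\quad\forall s.$$

With auxiliary variables this is a linear program of polynomial size.

It is a relaxation. Given a partition, set $\alpha_x=\lambda_x/\lambda(A_i)$ for $x\in A_i$. Give edges between distinct parts $A_i,A_j$ length $1/\lambda(A_i)+1/\lambda(A_j)$, and all other edges length zero.

The constraints imply $|S|+{\rm cost}(S)\ge k$ for every nonempty $S$. Apply the construction of Proposition 4, which takes polynomial time, to $8\cdot448\,d$. If $|S|<k$, then $X$ has conditional mean at least $8(k-|S|)\ge8$, and its conditional variance is at most this mean. Chebyshev's inequality gives $|\mathcal A|\ge k$ with probability at least $5/6$.

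Applying part b) at both ends of each edge bounds $\mathbb E\sum_A{\rm cut}(A)/\lambda(A)$ by $O(\beta)$ times the value of the program. With probability at least $2/3$, the sum is at most three times this bound.

When both events occur, keep $k$ of the sets and add all other nodes to the heaviest one. Its new cut is at most the sum of the other $k-1$ cuts, so the objective at most doubles. ■

## VIII. TYPICAL TOPOLOGIES

In these examples $E_v=\lambda_v=1$.

### A. Line and Ring Networks

For $2m\le n$, cutting the network into $2m$ nearly equal arcs gives $\Phi(m)=O(m/n)$. Theorem 1 and Proposition 2 give $T(m)=O(m/n)$, which static sinks match. The gain is bounded, as observed in [1].

### B. Grid Networks

In a cubic grid in dimension $q$, all data of nonhosts pass through neighbors of sinks. Thus $T_{\rm st}(k)\le2qk/(n-k)$.

Now divide the grid into at most $m$ boxes with sides $a_i=O((n/m)^{1/q})$. Let each sink spend equal time at all nodes of its box, and route along one coordinate after another. The average traffic through a node along coordinate $i$ is at most $a_i$. Hence $T^\circ(m)\ge c(m/n)^{1/q}$.

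The exponent of $h$ in Theorem 2 and the square root in Corollary 2 are therefore optimal, for any constant multiple of $m$ static sinks.

### C. Chains of Cliques

Place $m+1$ tight groups of $m$ nodes along a line, with consecutive groups joined through two single nodes. Spacing $0.9$ makes this a unit disk network.

With $m$ static sinks, some group has no sink in it or at its adjacent single nodes, so $T_{\rm st}(m)\le2/m$. Rotating both the unserved group and the hosts within each group gives $T^\circ(m)\ge c$. The additional static sinks in Theorem 2 cannot be dropped with a constant independent of $m$.

Next, join two cliques of $N$ nodes through one common neighbor. Then $T(1)\ge1$, while $\Phi(1)\le2/N$. With substitution, the upper bound in Corollary 1 must likewise change the number of sinks.

### D. Expanders

In a cubic expander, every set of at most $n/2$ nodes has $\phi\ge c$, so $\Phi(m)\ge c$. For $m\le\sqrt n$, most nodes are $\Omega(\log n)$ hops from any layout, so $T^\circ(m)=O(1/\log n)$. The logarithmic gap for bounded-degree networks is thus optimal.

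Theorem 1 also gives $T(1)=\Omega(1/\log n)$, whereas $T_{\rm st}(8)=O(1/n)$. The square-root law fails without geometry.

## IX. CONCLUSION

For unit disk networks, we have characterized the lifetime with mobile sinks by disjoint bottlenecks, up to constant factors. When the nodes are identical, we have shown that mobility can at best reduce the static load to its square root, allowing a constant multiple of static sinks.

We have not optimized the constants. It remains open to find the smallest multiple of $m$ for which the square-root law holds, and to treat one-way links.

## APPENDIX A

### PROOF OF PROPOSITION 1

Six sectors of angle $\pi/3$ cover a neighborhood by cliques. The bound on $\beta$ is known more generally for string graphs [12], [13]. We include a direct reduction to planar graphs.

Use square cells of side $1/2$. Select the lightest node of each nonempty cell. For each linked pair of cells, also select the ends of a link of least length $w_u+w_v$ between them. Keep all links between selected nodes, and attach every other node as a leaf to the lightest node of its cell.

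Any link $uv$ can be replaced by a walk through the lightest nodes of its cells and the selected link between them. This walk has length at most $5(w_u+w_v)$.

Each cell contains $O(1)$ selected nodes, so each straight link between selected nodes meets $O(1)$ others. Perturb this drawing into general position without making disjoint links meet. Insert a vertex at each crossing, give each piece of a link the full length of that link, and add the leaves. The result is a planar graph whose metric satisfies $d'\le Cd_w$ on $V$.

Conversely, two links that meet each have an end within distance $1/2$ of the common point. These ends coincide or are joined by a link no longer than the two links together. Following a path in the planar graph therefore gives $d_w\le3d'$. A partition for $d'$ at scale $\Delta/3$, restricted to $V$, has the required properties. ■

## APPENDIX B

### PROOF OF PROPOSITION 4

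*Centers.* Let $r_x$ be the least $r>0$ with $r\lambda(B(x,r))\ge1$. Then $|r_x-r_y|\le d(x,y)$, and $\lambda(B(x,r))<1/r$ for $0<r<r_x$.

Scan the nodes by increasing $r_x$. Make $x$ a *center* unless an earlier center lies within $10r_x$. The balls $B(s,5r_s)$ around the centers are disjoint. Put $U_s=B(s,4r_s)$ and $M_s=\lambda(U_s)\ge1/r_s$. Call a node *outer* if it lies in no $U_s$.

Every $x\in U_s$ has $r_x\ge r_s/2$. Otherwise a center scanned before $s$ would lie within $4r_s+10r_x<9r_s$ of $s$. Hence

$$\lambda(B(x,r_s/4))<4/r_s\qquad(x\in U_s).\tag{10}$$

Call $s$ *tight* if some ball centered in $U_s$, of radius at most $r_s/4$, contains at least a quarter of the mass of $U_s$. In that case let $B(s^*,a_s)$ be such a ball of least radius; (10) gives $M_s<16/r_s$. If $s$ is not tight, put $s^*=s$ and $a_s=r_s/4$.

Let $S$ consist of the points $s^*$, and define

$$D_1=\sum_{x\ \rm outer}\lambda_xr_x,\qquad D_2=\sum_{s\ \rm tight}\ \sum_{x\in U_s}\lambda_x\big(d(x,s^*)-a_s\big)^+,\qquad D_3=\sum_sa_sM_s.$$

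An outer node $x$ is within $10r_x$ of a center $s$ with $r_s\le r_x$, and hence within $14r_x$ of $S$. Therefore

$${\rm cost}(S)\le14D_1+D_2+16D_3.\tag{11}$$

We build one family for each term. Every family has at least one set for each center, and $X$ counts the additional sets. Choices for different centers are independent. All sets belonging to center $s$ lie in $B(s,5r_s)$, so at most one center contributes to $Y(u,\sigma)$.

The *default set* of $s$ is $B(s,t)$, with $t$ uniform in $[r_s,2r_s]$. Its mass is at least $1/r_s$. It contains $u$ but not all of $B(u,\sigma)$ with probability at most $\sigma/r_s$. It thus contributes at most $\sigma$ to $\mathbb E\,Y(u,\sigma)$.

*First family.* An outer node has class $j$ if $2^j\le r_x<2^{j+1}$. Choose a parity of $j$ that accounts for at least half of $D_1$. For each occurring class of this parity, draw a partition at scale $\Delta_j=2^{j-2}$. A part is a *candidate* if it contains an outer node of class $j$.

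Nodes in a candidate have radii between $\frac34 2^j$ and $\frac94 2^j$. So candidates are disjoint, and each node can occur at only one scale. For an outer node $x$ and any center $s$,

$$r_x\le r_s+d(x,s)<\tfrac54d(x,s).$$

A candidate lies within $r_x/4$ of such a node $x$. Its distance from $s$ therefore exceeds $\frac{11}{16}d(x,s)>2r_s$, so it avoids all default sets.

Each candidate $P$ has $\lambda(P)<1/\Delta_j$. Take all default sets, and keep each candidate independently with probability $\Delta_j\lambda(P)$. Given the partitions, $X$ has mean at least $D_1/16$. The candidates contribute at most $(\beta\sigma/\Delta_j)\Delta_j=\beta\sigma$ to $\mathbb E\,Y(u,\sigma)$.

*Second family.* Centers that are not tight use their default sets. For a tight center, draw $t$ uniformly from $[a_s,a_s+8r_s]$ and $t'$ uniformly from $[4r_s,5r_s]$. Always take $B(s,t')\cap B(s^*,t)$. Also take $B(s,t')\setminus B(s^*,t)$, with probability

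$$\lambda\big(U_s\setminus B(s^*,t)\big)/M_s.$$

Integrating over $t$ and using $8r_sM_s<128$ gives $\mathbb EX\ge D_2/128$.

The first set has mass at least $1/(4r_s)$. For the second, the probability of being taken divided by its mass is at most $1/M_s\le r_s$. One of the two balls splits $B(u,\sigma)$ with probability at most $3\sigma/r_s$. Hence $\mathbb E\,Y(u,\sigma)\le12\sigma$.

*Third family.* With probability $1-4a_s/r_s$, center $s$ uses its default set. Otherwise draw a partition at scale $a_s/2$. By (10) and the choice of $a_s$, each part meets $U_s$ in mass less than

$$\mu_s=\min\{M_s/4,\ 4/r_s\}\ge1/(4r_s).$$

Greedily merge parts that meet $U_s$ into groups whose mass in $U_s$ lies in $[\mu_s,2\mu_s)$. Take exactly $k_s=\lfloor M_s/(2\mu_s)\rfloor\ge2$ groups.

If $s$ is tight, then $k_s=2$, and we gain one set with probability $4a_s/r_s\ge a_sM_s/4$. Otherwise we always gain

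$$k_s-1\ge M_s/(6\mu_s)\ge a_sM_s/6$$

sets. Thus $X$ is a sum of independent $\{0,1\}$ variables, some of them constant, with mean at least $D_3/6$. Moreover,

$$\mathbb E\,Y(u,\sigma)\le\sigma+\frac{4a_s}{r_s}\cdot\frac{2\beta\sigma}{a_s}\cdot4r_s\le33\beta\sigma,$$

where the second term is absent if $a_s=0$.

All three families satisfy b). Choose the one with the largest of the guarantees $D_1/16$, $D_2/128$ and $D_3/6$. By (11), this guarantee is at least ${\rm cost}(S)/(224+128+96)={\rm cost}(S)/448$, which proves a). ■
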